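# Pauli Error Estimation under Anisotropic SPAM: Exponents below 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Donnell and Sharma showed that $\exp(O(n^{1/3}))$ uses of an $n$-qubit Pauli channel suffice to estimate its error rates under depolarizing state preparation and measurement (SPAM) noise, and gave evidence that this is optimal. We determine the optimal exponent for other noise that is known, independent across sites, and applied directly around each use of the channel. At any fixed small precision, we prove the following.

If $d$-level systems suffer amplitude damping in exactly one of preparation and measurement, then $\exp(\Theta(n^{1/(d+1)}))$ uses are necessary and sufficient with unentangled inputs. With noiseless entangled references, $\mathrm{poly}(n)$ uses suffice. For qubits, every exponent in $(0,1/3]$ arises from some state-dependent depolarizing rate.

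For any fixed single-site noise channels that leave the error rates identifiable, the complexity with unentangled inputs is either at most polynomial or $\exp(\widetilde\Theta(n^\alpha))$ for a rational $\alpha\in(0,1/3]$. With unrestricted entanglement, it is either at most polynomial or $\exp(\Theta(n^{1/3}))$.

## 1 Introduction

A Pauli channel applies a random Pauli operator, drawn from an unknown distribution $\pi$. *Pauli error estimation* asks for $\pi$ to $\ell_\infty$-precision $\epsilon$. With perfect preparation and measurement, $O(\epsilon^{-2}\log(n/\epsilon))$ unentangled experiments are enough [FO21]. Under depolarizing SPAM of constant strength, O'Donnell and Sharma [OS25] achieve $\exp(O(n^{1/3}\ln^{2/3}(1/\epsilon)))$. They point to classical lower bounds as evidence that this cannot be improved.

They also remark on two assumptions in their model: the noise is isotropic, and it has the same strength for every intended state. Energy relaxation and unheralded photon loss satisfy neither. We show that the exponent $1/3$ depends on these assumptions. It is the largest in a continuum of exponents, and the right one can be computed from a single site.

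### 1.1 Our results

Full definitions are in Sections 2 and 3.

**Setup: the channel.** There are $n$ sites of fixed dimension $d$. The Pauli operators $\sigma_a$ on one site are indexed by letters $a\in\Sigma$, with $\sigma_0=I$. The channel $\mathcal E_\pi$ draws $\boldsymbol C\sim\pi$ from $\Sigma^n$ and applies $\bigotimes_j\sigma_{\boldsymbol C_j}$. We call $\pi(0^n)$ its *fidelity*. Estimates must be $\epsilon$-accurate with probability $2/3$. Throughout the paper,
$$2^{-n}\le\epsilon\le10^{-3},\qquad L=\ln(1/\epsilon).$$

**Setup: SPAM.** Every site suffers the same known noise, independently, just before and just after each use of $\mathcal E_\pi$. No gates can be inserted between this noise and the channel. Implicit constants may depend on $d$ and on the noise.

We say that a task *has exponent $\alpha$* if both of the following hold.

- It can be solved with $\exp(O(n^\alpha L^{1-\alpha}))$ uses, preparing and measuring each site separately.
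- Every learner whose inputs are product states across sites needs $\exp(\Omega(n^\alpha L^{1-\alpha}))$ uses, even with adaptivity, quantum memory and joint measurements.

**Theorem 1.** *Let $d\ge2$. Let the preparation and measurement noise be amplitude damping with retention parameters $r_{\rm prep},r_{\rm meas}\in(0,1]$, not both $1$.*

1. *Estimating the fidelity has exponent $1/(d+1)$.*
2. *Estimating all error rates has exponent $1/(d+1)$ if one retention parameter is $1$, and exponent $1/3$ otherwise.*
3. *If each site may be entangled with its own noiseless reference, $n^{O(L)}$ uses suffice for the fidelity. They suffice for all error rates if one retention parameter is $1$.*

Thus entanglement gives a superpolynomial advantage already for qubits. The new exponents also occur for qubits.

**Theorem 2.**

1. *Let every qubit be damped as in Theorem 1, and let each site be a fixed module of $g$ qubits, within which entanglement is allowed. Estimating the fidelity has exponent $1/3$ for $g=1$ and $1/4$ for $g=2$. For $g=3$, it takes at most $n^{O(L)}$ uses. The same holds for all error rates if one retention parameter is $1$.*
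2. *Fix $\delta\in(0,1)$ and a real $k\ge2$. Suppose that measurement is perfect, and that an intended qubit state $|\psi\rangle$ is depolarized at rate $\delta|\langle1|\psi\rangle|^{2k}$. Then estimating all error rates has exponent $1/(k+1)$.*

Both theorems come from a general criterion. Consider single-site tests that detect every letter other than $b$ with probability at least about $\nu$. Roughly, $b$ has *order* $k$ if the smallest possible false-alarm probability scales as $\nu^k$. Orders below $2$ are rounded up to $2$. We call $b$ *smooth* if these tests can be chosen with a Lipschitz dependence on $\nu$ (Definition 9).

**Theorem 3.** *Fix an identifiable SPAM model. Let $b$ have order $k\in[2,\infty]$, and put $\alpha=1/(k+1)$. The number $m$ of uses needed to estimate $\pi(b^n)$ with product inputs satisfies*
$$\Omega(n^\alpha L^{1-\alpha})\le\ln m\le O\big(n^\alpha(L\ln n)^{1-\alpha}\big).$$
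*The upper bound needs only single-site measurements. The factor $\ln n$ can be dropped if $k=2$ or $b$ is smooth.*

*If all letters have orders, the same bounds hold for estimating all error rates, with $k$ the least order. Here $\ln n$ can be dropped if $k=2$ or all letters are smooth of order $k$.*

*When the noise is given by quantum channels, every letter has an order, and it is rational or infinite.*

Unrestricted entanglement removes the intermediate exponents. For noise channels $\mathcal A$ (preparation) and $\mathcal B$ (measurement), let $\mathcal K_a$ be the span of the Kraus operators of
$$\mathcal N_a(\rho)=\mathcal B(\sigma_a\mathcal A(\rho)\sigma_a^\dagger).$$

**Theorem 4.** *Suppose that $\mathcal A,\mathcal B$ define an identifiable model. If $\mathcal K_a\subseteq\mathcal K_b$ for some $a\ne b$, then estimating $\pi(b^n)$ takes $\exp(\Theta(n^{1/3}L^{2/3}))$ uses for unrestricted quantum learners. Otherwise $n^{O(L)}$ uses suffice, with one noiseless reference per site.*

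*For estimating all error rates, the first bound applies if there is such a containment for some $b$, and the second applies otherwise.*

Exponents below $1/3$ require that some single-site output state be singular, so adding any fixed amount of depolarizing noise eventually restores $1/3$. We do not determine whether the factor $\ln n$ in Theorem 3 is needed in general.

### 1.2 The connection with Population Recovery, and the role of anisotropy

Fixing a single-site experiment turns our task into classical Population Recovery [FO21]. Under anisotropic noise, it pays to let this experiment depend on $n$. A test with detection probability $\nu$ and false-alarm probability $\nu^k$ leads to a cost of about
$$\exp\big(O(n\nu^k+L/\nu)\big).$$
The first term comes from the variance of estimating a generating function near $1$. The second comes from continuing that function analytically to $0$. They balance at $\nu=(L/n)^{1/(k+1)}$.

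For amplitude damping we use a faint coherent state. An untruncated coherent state stays pure under loss. After truncation to $d$ levels, one with mean excitation about $\nu$ yields false-alarm probability $O(\nu^d)$ and still detects phase errors with probability $\Omega(\nu)$. An inequality about products of polynomials shows that no other probe does better.

The lower bound must cover all experiments at once, so it cannot be read off from a single classical channel. We make the error probability a complex variable and bound the trace norm of the resulting output.

### 1.3 Prior work, and what is new

The closest work is [OS25], which builds on the reduction of Flammia and O'Donnell [FO21]. The exponent $1/3$ for classical bit-flip noise is due to Polyanskiy, Suresh and Wu [PSW17] and to De, O'Donnell and Servedio [DOS17]. Our upper bounds follow their generating-function method, and Lemma 6 is a standard two-constants estimate in the spirit of [BE97, BEK99]. For depolarizing noise, the lower bound in Theorem 4 already follows from the classical bounds by data processing. Flammia and Wallman [FW20] tolerate unknown SPAM, at a cost exponential in $n$.

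Exponential advantages from entanglement are known for estimating Pauli *eigenvalues* [CZSJ22, COZHJ24]. For error rates without SPAM, the advantage is at most logarithmic [FO21].

We borrow three further ideas: moment-matching priors (see [CL11]), classical simulation of channels in metrology [DKG12], and the Kraus-span criterion for unambiguous discrimination [WY06]. Kraus spans govern a related dichotomy in metrology [ZJ21].

To our knowledge, the exponents strictly between $0$ and $1/3$, their matching lower bounds, and the two classifications are new.

## 2 Preliminaries

### 2.1 Quantum preliminaries

On $\mathbb C^d$, let $X|m\rangle=|m+1\bmod d\rangle$ and $Z|m\rangle=\omega^m|m\rangle$, where $\omega=e^{2\pi i/d}$. The Pauli operators are the $X^uZ^t$. On a module of qubits we use tensor products of qubit Paulis instead. In both cases the maps $\rho\mapsto\sigma_a\rho\sigma_a^\dagger$ are linearly independent, because their Choi states are orthogonal.

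Amplitude damping $\mathcal D_r$ retains each excitation with probability $r$. Its Kraus operators $K_0,\dots,K_{d-1}$ are given by
$$K_j|m\rangle=\sqrt{\tbinom mj(1-r)^jr^{m-j}}\;|m-j\rangle,$$
with $K_j|m\rangle=0$ for $m<j$. It satisfies $\mathcal D_r\mathcal D_{r'}=\mathcal D_{rr'}$ and commutes with conjugation by $Z$. For $r>0$ it is invertible as a linear map, being triangular with nonzero diagonal on the matrix units.

### 2.2 Population Recovery

We use the usual branch-and-prune reduction [DRWY12; FO21, Section 4.2].

**Fact 5.** *Over a fixed alphabet, $\pi$ can be estimated to $\ell_\infty$-precision $\epsilon$ from the probabilities of $O(n/\epsilon)$ adaptively chosen prefixes, each known to within $\epsilon/4$.*

One extends prefixes a letter at a time and keeps those with estimate at least $\epsilon/2$.

### 2.3 Complex analysis and semialgebraic functions

Let $\mathbb D$ be the open unit disk. For a segment $J=[x,x']$ with $0<x<x'<1$, define
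$$\ell=\frac{x'-x}{1-xx'},\qquad w(J)=\frac{1-x}{4\ln(2e/\ell)}.$$
For $J=[1-\nu,1-\nu/2]$ we have $\ell\ge1/3$, so $w(J)=\Omega(\nu)$.

**Lemma 6.** *Let $H(z)=\sum_jH_jz^j$ be a polynomial with $\sum_j|H_j|^2\le4$. If $|H|\le\eta$ on $J$, where $0<\eta\le1$, then $|H(0)|\le3\eta^{w(J)}$.*

*Proof.* The disk automorphism $\varphi(z)=(z-x)/(1-xz)$ sends $J$ to $[0,\ell]$ and $0$ to $-x$. Put
$$U(\xi)=\frac1\ell\int_0^\ell\ln\left|\frac{1-y\xi}{\xi-y}\right|dy.$$
This function is continuous on $\overline{\mathbb D}$, harmonic on $\mathbb D\setminus[0,\ell]$, and zero on the unit circle. On $[0,\ell]$ it is at most $\frac2\ell\int_0^{\ell/2}\ln(1/s)\,ds=\ln(2e/\ell)$. Since $\ln s\ge1-1/s$,
$$U(-x)\ge\frac1\ell\int_0^\ell\frac{(1-x)(1-y)}{1+xy}\,dy\ge\frac{1-x}4.$$

Let $V\ge0$ be the harmonic extension of $\frac12\ln(1+|H|^2)$ from the circle. By Parseval and Jensen, $V(0)\le\frac12\ln5$. The function
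$$\ln|H|-V+\frac{\ln(1/\eta)}{\ln(2e/\ell)}\,U\circ\varphi$$
is subharmonic on $\mathbb D\setminus J$ and nonpositive on the boundary of that region. Hence it is nonpositive at $0$. ∎

We also need the Puiseux expansion of a semialgebraic function (see [BCR98]).

**Fact 7.** *If $h:(0,1]\to(0,\infty)$ is semialgebraic, then $h(t)=(c+o(1))t^\gamma$ as $t\to0$, for some $c>0$ and some rational $\gamma$.*

## 3 Modeling anisotropic SPAM

**Definition 8.** A *SPAM model* consists of a nonempty compact set $\mathcal S$ of single-site states, which are the states the source can actually produce, and a single-site channel $\mathcal B$ applied before measurement. Write
$$W_a(\rho)=\mathcal B(\sigma_a\rho\sigma_a^\dagger).$$
The model is *identifiable* if the functions $W_a$ are linearly independent on $\mathcal S$. It is *given by channels* if $\mathcal S$ is the set of outputs of a single-site channel $\mathcal A$.

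Identifiability is needed for arbitrarily precise estimation. The coefficients of a linear dependence sum to zero, by taking traces, so they give two distinct distributions with identical outputs. A model given by linearly invertible channels is identifiable.

A *learner with product inputs* repeatedly chooses $\rho_1,\dots,\rho_n\in\mathcal S$ and receives $\mathcal B^{\otimes n}\mathcal E_\pi(\bigotimes_j\rho_j)$. It may process everything it has received by arbitrary quantum operations. An *unrestricted learner* is any quantum algorithm with oracle access to $\mathcal B^{\otimes n}\mathcal E_\pi\mathcal A^{\otimes n}$.

A *probe* is a pair $(\rho,E)$ with $\rho\in\mathcal S$ and $0\preceq E\preceq I$. Under letter $a$ it *clicks* with probability $p_a=\operatorname{tr}EW_a(\rho)$. A *test* runs a uniformly random probe from a list of bounded length. For $t\in[0,1]$, define
$$h_{b,a}(t)=\max\{p_a:\ (\rho,E)\text{ is a probe with }p_b\le t\}.$$

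**Definition 9.** The letter $b$ has *order* $k\in[2,\infty]$ if the following hold.

- (i) If $k<\infty$, some $a\ne b$ has $h_{b,a}(t)=O(t^{1/k})$ on $[0,1]$.
- (ii) If $k>2$, every $a\ne b$ has $h_{b,a}(t)=\Omega(t^{1/k})$ on $(0,1]$.

A letter $b$ of finite order $k$ is *smooth* if there are tests $T_\nu$, for $\nu$ in some interval $[0,\nu_0]$ with $0<\nu_0\le1$, whose click probabilities satisfy
$$p_b(\nu)=O(\nu^k),\qquad p_a(\nu)=\Omega(\nu),\qquad |p_a(\nu)-p_a(0)|=O(\nu)\quad(a\ne b).\tag{1}$$

A letter has at most one order. Condition (1) implies (ii): for each $a$, select the probe in the list with the largest $p_a$.

**Proposition 10.** *In a model given by channels, every letter has an order, which is rational or infinite.*

*Proof.* The function $h_{b,a}$ is semialgebraic by the Tarski–Seidenberg theorem. It is nondecreasing, and the choice $E=tI$ shows that $t\le h_{b,a}(t)\le1$. By Fact 7, $h_{b,a}(t)=\Theta(t^{\gamma_a})$ on $(0,1]$ for a rational $\gamma_a\in[0,1]$. Then $k=\max\{2,\min_{a\ne b}1/\gamma_a\}$ satisfies Definition 9. ∎

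Two observations will simplify the calculations.

**Remark 11.** In a model given by channels, it suffices for (i) to prove $p_a=O(p_b^{1/k})$ for pure inputs to $\mathcal A$ and rank-one projectors $E$. Indeed, spectral decomposition writes any probe as a combination of at most $d^2$ such probes with weights $\lambda\in[0,1]$, and $\lambda p^{1/k}\le(\lambda p)^{1/k}$.

**Remark 12.** If preparation or measurement is perfect, all letters have the same order and smoothness. To shift the click probabilities by $b$, conjugate the input or the effect, respectively, by $\sigma_b^\dagger$ or $\sigma_b$.

## 4 Individual Recovery from weak tests

This section proves the upper bounds in Theorem 3. We write $\mathbf E_a$ for expectation in a single-site experiment when the letter is $a$.

### 4.1 Generating functions

**Definition 13.** A *$(J,\beta)$-estimator for $b$* is a single-site experiment with real statistics $f_z$, $z\in J$, such that
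$$\mathbf E_af_z=u_a(z),\qquad\mathbf E_af_z^2\le1+\beta\qquad(a\in\Sigma).$$
Here each $u_a:\mathbb D\to\overline{\mathbb D}$ is analytic with real Taylor coefficients, $u_b\equiv1$, and $u_a(0)=0$ for $a\ne b$.

**Proposition 14.** *Let $J=[x,x']$, and suppose that each letter of $y\in\Sigma^i$ has a $(J,\beta)$-estimator. Then the probability of the prefix $y$ can be estimated to within $\epsilon$, with failure probability $\tau\le1/3$, from*
$$\mathrm{poly}\big(e^{\beta n},\ \epsilon^{-1/w(J)},\ 1/(1-x')\big)\cdot\log(1/\tau)$$
*uses of the channel.*

*Proof.* Use the estimator for $y_j$ at site $j$, and put
$$F(z)=\mathop{\mathbf E}_{\boldsymbol C\sim\pi}\prod_{j\le i}u^{(y_j)}_{\boldsymbol C_j}(z).$$
The desired probability is $F(0)$. Since $|F|\le1$ on $\mathbb D$, the squares of its Taylor coefficients sum to at most $1$. The sites are independent given $\boldsymbol C$. So for $z\in J$, the product of their statistics has mean $F(z)$ and second moment at most $e^{\beta n}$.

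Set $\eta=\frac15(\epsilon/3)^{1/w(J)}$, and take the least $N\ge1$ with $(x')^N/(1-x')\le\eta$. The degree-$N$ truncation $F_{\le N}$ is within $\eta$ of $F$ on $J$. By median of means, estimate $F$ to within $\eta$ at every point of a grid on $J$ of spacing $\eta/(2N^2)$.

Now find a real polynomial $G$ of degree at most $N$, with $\sum G_j^2\le1$, that is within $2\eta$ of all the estimates. This is a convex quadratic program, and $F_{\le N}$ is feasible for it.

The difference $H=G-F_{\le N}$ has $\sum H_j^2\le4$ and satisfies $|H|\le4\eta$ on the grid. As $|H'|\le2N^2$ on $J$, we get $|H|\le5\eta$ throughout $J$. Lemma 6 gives $|G(0)-F(0)|\le\epsilon$. ∎

### 4.2 Constructing the estimators

A test may respond differently to different letters. The next lemma lets us adjust these responses at a cost quadratic in the adjustment.

**Lemma 15.** *In an identifiable model, let $T,T'$ be tests with click probabilities $p_a,p'_a$, where $p_b,p_b'\le\beta$. There is an experiment with the following property. For any $s\in[0,1]$ and any numbers $t_a\in[0,\sqrt\beta]$, $a\ne b$, it has a statistic $f$ with $\mathbf E_bf=1$,*
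$$\mathbf E_af=1-\frac{(1-s)p_a+sp'_a}3-t_a\qquad(a\ne b),$$
*and $\mathbf E_af^2\le1+O(\beta)$ for every $a\in\Sigma$.*

*Proof.* By identifiability, the click-probability vectors of probes span $\mathbb R^\Sigma$. Fix probes whose vectors form a basis. With probability $1/3$ each, run $T$, run $T'$, or run a uniformly random basis probe.

Let $\chi$ equal $1-s$ if $T$ was run and clicked, $s$ if $T'$ was run and clicked, and $0$ otherwise. Set $t_b=-\mathbf E_b\chi$, so that $|t_b|\le\min\{1,\beta\}\le\sqrt\beta$.

Expanding the vector $(t_a)_{a\in\Sigma}$ in the basis gives a statistic $g$ with $\mathbf E_ag=t_a$ for all $a$. It satisfies $|g|=O(\sqrt\beta)$ and vanishes outside the third branch of the experiment.

Then $f=1-\chi-g$ has the required means. Since $\chi g=0$, we have $f^2\le1-2g+g^2$. Therefore $\mathbf E_af^2\le1-2t_a+O(\beta)\le1+O(\beta)$. ∎

We apply the lemma in three ways.

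**Case 1: exponent $1/3$, for any letter.** Use tests that never click, and take $t_a=1-z$. Then $u_a(z)=z$ for $a\ne b$. On $J=[1-\nu,1-\nu/2]$ this is a $(J,O(\nu^2))$-estimator. With $\nu=\frac12(L/n)^{1/3}$, Proposition 14 has cost
$$\exp(O(n\nu^2+L/\nu))=\exp(O(n^{1/3}L^{2/3})).$$

**Case 2: order at least $k>2$.** Let $\nu\in(0,1]$. Mixing the probes supplied by (ii) gives a test with $p_b\le\nu^k$ and $p_a\ge3c_1\nu$ for all $a\ne b$, where $0<c_1\le1/4$ is a constant. For $k=\infty$, take $\nu=1$ and read $\nu^k$ as $0$; the probes then exist by compactness.

Use this test as both $T$ and $T'$, and set
$$x'=1-c_1\nu,\qquad J=[x'-1/n,\ x'],\qquad u_a(z)=(1-p_a/3)\,z/x'\quad(a\ne b).$$
Then $|u_a|\le1$ on $\mathbb D$. For $z\in J$, the adjustment $t_a=1-p_a/3-u_a(z)$ lies in $[0,1/n]$. Hence we obtain an estimator with $\beta=O(\nu^k+n^{-2})$. Also $\ell\ge1/n$, so $w(J)=\Omega(\nu/\ln n)$. The cost is
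$$\exp\big(O(n\nu^k+L\ln n/\nu)\big).$$

For $k=\infty$ this is $n^{O(L)}$. For finite $k$ and $L\ln n\le n$, the choice $\nu=(L\ln n/n)^\alpha$ gives the bound in Theorem 3. If $L\ln n>n$, Case 1 costs $\exp(O(n))$, which is already within that bound.

**Case 3: smooth of order $k$.** To remove the logarithm, we need a segment of length $\Omega(\nu)$. Take $T=T_0$ and $T'=T_\nu$. For $a\ne b$, put
$$v_a(\zeta)=1-\frac{p_a(0)}3-\lambda\zeta\,\frac{p_a(\nu)-p_a(0)}{3\nu}.$$
By (1), the last fraction is bounded, and it is bounded below by a positive constant when $p_a(0)=0$. So for a small enough constant $\lambda\in(0,1]$, there is a constant $c_2>0$ with
$$0\le v_a(\zeta)\le1-c_2\zeta\qquad(0\le\zeta\le2).$$

Let $j=\lceil k/2\rceil$ and $R_a(\zeta)=v_a(\zeta)(1-\zeta^j)$, so that $R_a(1)=0$. The quantity $|R_a(x+iy)|^2$ is a polynomial in $x$ and $y^2$ with bounded degree and coefficients. Hence there is a constant $C_2$ such that
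$$|R_a(x+iy)|^2\le1-c_2x+C_2y^2\qquad(0\le x\le2^{1/j},\ |y|\le1).\tag{2}$$

We now map the disk into a region where the right side is at most $1$. Fix $\kappa=\min\{\frac12,\ 2^{1/j}-1,\ c_2/(2C_2)\}$, and define
$$\zeta(z)=\kappa\ln\xi,\qquad\xi=1+(e^{1/\kappa}-1)(1-z).$$
For $z\in\mathbb D$ we have $\operatorname{Re}\xi>1$ and $|\xi|\le2e^{1/\kappa}$. The first inequality gives
$$\ln|\xi|\ge-\ln\cos(\arg\xi)\ge(\arg\xi)^2/2.$$
Thus $\zeta(z)=x+iy$ satisfies $0\le x\le1+\kappa$, $|y|\le1$ and $y^2\le2\kappa x$. By (2), the function $u_a(z)=R_a(\zeta(z))$ is bounded by $1$ on $\mathbb D$. Since $\zeta(0)=1$, it vanishes at $0$.

Let $c_3=e^{-1/\kappa}/\kappa<1$ and $J=[1-c_3\nu,\ 1-c_3\nu/2]$. For $z\in J$ we have $\zeta=\zeta(z)\in[0,\nu]$. Apply Lemma 15 with
$$s=\lambda\zeta/\nu\in[0,1],\qquad t_a=v_a(\zeta)\zeta^j\in[0,\nu^{k/2}].$$
The resulting mean is exactly $u_a(z)$. So we have an estimator with $\beta=O(\nu^k)$ and $w(J)=\Omega(\nu)$. With $\nu=\nu_0(L/n)^\alpha$, the cost is $\exp(O(n^\alpha L^{1-\alpha}))$.

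In each case the constants, and hence $J$, can be chosen to serve all the letters concerned. Proposition 14 and Fact 5 now give all the upper bounds in Theorem 3.

## 5 Lower-bounding the number of channel uses

Our hard channels draw a random rate $\boldsymbol q$. Independently at each site, they then apply letter $a$ with probability $\boldsymbol q$ and letter $b$ otherwise. We need a bound on the output at complex rates, and two laws for $\boldsymbol q$ with many equal moments.

### 5.1 Key lemmas

For $2\le k<\infty$, write $k'=k/(k-1)$.

**Lemma 16.** *Let $\rho,\rho'$ be states on $\mathbb C^d$ with $\langle v|\rho'|v\rangle\le C\langle v|\rho|v\rangle^{1/k}$ for every unit vector $v$. Then for complex $|q|\le1$,*
$$\|(1-q)\rho+q\rho'\|_1\le1+C'|q|^{k'},$$
*where $C'$ depends only on $C$ and $d$.*

*Proof.* Assume $q\ne0$. Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_i$, and let $\Delta=\rho'-\rho$. Positivity gives $|\rho'_{ij}|^2\le\rho'_{ii}\rho'_{jj}$, so
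$$|\Delta_{ij}|\le(C+1)(\lambda_i+\lambda_j)^{1/k}.$$

Put $\tau=|q|^{k'}$ and $\Lambda=\rho+\tau I$. Define a Hermitian matrix $G$, a regularized symmetric logarithmic derivative, by $G_{ij}=\Delta_{ij}/(\lambda_i+\lambda_j+2\tau)$. Then $\Delta=G\Lambda+\Lambda G$, and so $\operatorname{tr}\Lambda G=0$. Since $k\ge2$,
$$\operatorname{tr}\Lambda G^2=\frac12\sum_{i,j}\frac{|\Delta_{ij}|^2}{\lambda_i+\lambda_j+2\tau}=O(\tau^{2/k-1}).$$

Now write
$$\rho+q\Delta=(I+qG)\Lambda(I+qG)-q^2G\Lambda G-\tau I.$$
Both $(I+qG)\Lambda^{1/2}$ and $\Lambda^{1/2}(I+qG)$ have squared Frobenius norm $\operatorname{tr}\Lambda+|q|^2\operatorname{tr}\Lambda G^2$. By Hölder's inequality,
$$\|\rho+q\Delta\|_1\le1+2d\tau+2|q|^2\operatorname{tr}\Lambda G^2.$$
Finally, $|q|^2\tau^{2/k-1}=\tau$. ∎

**Lemma 17.** *Let $M\ge1$ be an integer, and let $80M\le V\le n/2$. There are random variables $\boldsymbol q_\pm\in[0,2V/n]$ whose first $M$ moments agree, and such that*
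$$\mathbf E(1-\boldsymbol q_+)^n-\mathbf E(1-\boldsymbol q_-)^n\ge\tfrac14e^{-4-8M^2/V}.$$

*Proof.* Let $\Phi_M$ be the Fejér probability measure on the circle, whose Fourier coefficients are $\max\{0,1-|j|/M\}$. Draw
$$\boldsymbol\theta_+\sim\tfrac12\delta_0+\tfrac12\Phi_M,\qquad\boldsymbol\theta_-\sim\Phi_{2M},$$
and put $\boldsymbol q_\pm=\frac Vn(1-\cos\boldsymbol\theta_\pm)$. The difference between the $j$th Fourier coefficients of these two laws is always nonnegative. It is $0$ for $|j|\le M$ and $1/2$ for $|j|\ge2M$. In particular, the first $M$ moments of $\boldsymbol q_\pm$ agree.

Let $\boldsymbol S$ be a sum of $n$ independent steps, each equal to $+1$ or $-1$ with probability $V/(2n)$ apiece and $0$ otherwise. Then
$$\big(1-\tfrac Vn(1-\cos\theta)\big)^n=\mathbf Ee^{i\boldsymbol S\theta}.$$
So the difference in the lemma is at least $\frac12\Pr[|\boldsymbol S|\ge2M]=\Pr[\boldsymbol S\ge2M]$.

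Set $\mu=2M+\sqrt{2V}\le V$, and change the probabilities of the steps $\pm1$ to $(V\pm\mu)/(2n)$. The new sum has mean $\mu$ and variance at most $V$. By Chebyshev's inequality, it is at least $2M$ with probability at least $1/2$.

Under the original law, the likelihood ratio has second moment $(1+\mu^2/(nV))^n\le e^{\mu^2/V}$. Cauchy–Schwarz gives $\Pr[\boldsymbol S\ge2M]\ge\frac14e^{-\mu^2/V}$. It remains to use $\mu^2\le8M^2+4V$. ∎

### 5.2 Completing the proof of Theorem 3

Every learner needs at least $1/(9\epsilon)\ge e^{L/2}$ uses. To see this, compare the point mass at $b^n$ with a distribution that moves mass $3\epsilon$ elsewhere. This settles $k=\infty$.

For finite $k$, let $c>0$ be a small constant, and put
$$M=\lfloor cn^\alpha L^{1-\alpha}\rfloor,\qquad V=80M^2/L,\qquad R=2V/n.$$
If $M<L$, the bound just given suffices. So assume $M\ge L$, which implies $V\ge80M$.

We have $R\le160c^2(L/n)^{1-2\alpha}$ and $L\le n$. Hence $eR\le1$ for small $c$. Since $(1-2\alpha)k'=1-\alpha$, we also have
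$$n(eR)^{k'}\le160ec^2\,n^\alpha L^{1-\alpha}\le320ec\,M.\tag{3}$$

Take $a$ from Definition 9(i) and $\boldsymbol q_\pm$ from Lemma 17. Let $\pi_\pm$ be the corresponding mixtures of product distributions on $\{a,b\}^n$. As $\epsilon\le10^{-3}$,
$$\pi_+(b^n)-\pi_-(b^n)\ge\tfrac14e^{-4}\epsilon^{1/10}>2\epsilon.$$
A successful learner must therefore distinguish $\pi_+$ from $\pi_-$.

On input $\bigotimes_j\rho_j$, the two outputs are $\mathbf E\,\Gamma(\boldsymbol q_\pm)$, where
$$\Gamma(q)=\bigotimes_{j=1}^n\big((1-q)W_b(\rho_j)+qW_a(\rho_j)\big)=\sum_i\Gamma_iq^i.$$
Definition 9(i), with $E=|v\rangle\langle v|$, supplies the hypothesis of Lemma 16 for every factor. By (3), if $c$ is small enough, then $\|\Gamma(q)\|_1\le e^{M/2}$ on the circle $|q|=eR$. Cauchy's estimate gives $\|\Gamma_i\|_1\le e^{M/2}(eR)^{-i}$.

The moments agree through degree $M$, so
$$\|\mathbf E\,\Gamma(\boldsymbol q_+)-\mathbf E\,\Gamma(\boldsymbol q_-)\|_1\le\sum_{i>M}R^i\|\Gamma_i\|_1\le e^{-M/2}.\tag{4}$$

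This holds for every product input. Conditioned on the learner's classical choice of input, the new output is in tensor product with its memory. Replacing the uses of one channel by the other, one at a time, shows that the final states after $m$ uses differ by at most $me^{-M/2}$ in trace norm. Hence $m\ge\frac23e^{M/2}$.

Together with Section 4 and Proposition 10, this proves Theorem 3. ∎

### 5.3 Proof of Theorem 4

The support of the Choi state of $\mathcal N_a$ is the vectorization of $\mathcal K_a$.

Suppose that $\mathcal K_a\subseteq\mathcal K_b$. Then $\mathcal N_b-\lambda\mathcal N_a$ is completely positive for some $\lambda\in(0,1)$. So $\mathcal N_b=\lambda\mathcal N_a+(1-\lambda)\mathcal N'$ for a channel $\mathcal N'$, and
$$(1-q)\mathcal N_b+q\mathcal N_a=(\lambda+(1-\lambda)q)\,\mathcal N_a+(1-\lambda)(1-q)\,\mathcal N'.$$
The inequality $|1+z|\le1+\operatorname{Re}z+|z|^2/2$ shows that the moduli of the two coefficients sum to at most $1+O(|q|^2)$. The $n$th tensor power therefore has diamond norm at most $e^{O(n|q|^2)}$.

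The argument of Section 5.2, with $k=2$, now gives (4) for the two oracles in diamond norm. This proves the lower bound for unrestricted learners. Case 1 of Section 4.2 matches it.

Suppose instead that no $a\ne b$ has $\mathcal K_a\subseteq\mathcal K_b$. Send in half of a maximally entangled state, and click on the kernel of the Choi state of $\mathcal N_b$. Then $p_b=0$, and $p_a>0$ for all $a\ne b$. Section 4 uses a test only through its click probabilities, so Case 2 applies with $k=\infty$. Fact 5 gives the statement for all error rates. ∎

## 6 Computing the order

### 6.1 Amplitude damping: proof of Theorem 1

The model is identifiable because damping is invertible. Put $r=r_{\rm prep}r_{\rm meas}\in(0,1)$. Under the letter $Z^t$, the overall single-site channel has Kraus operators $Z^tK_j$, where the $K_j$ are those of $\mathcal D_r$.

For a pure input $|\psi\rangle$ and an effect $|\phi\rangle\langle\phi|$, define
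$$P(x)=\sum_{m<d}\sqrt{m!}\;\psi_m\,x^{d-1-m},\qquad Q(x)=\sum_{l<d}\frac{r^{l/2}}{\sqrt{l!}}\,\overline{\phi_l}\,x^l.$$
Expanding the product gives
$$\langle\phi|Z^tK_j|\psi\rangle=\sqrt{(1-r)^j/j!}\;\,[x^{d-1-j}]\,P(x)Q(\omega^tx).$$
Consequently,
$$p_{Z^t}=\Theta\Big(\sum_{i<d}\big|[x^i]\,P(x)Q(\omega^tx)\big|^2\Big).\tag{5}$$
The case $t=0$ gives the false-alarm probability $p_0$.

**No probe beats order $d$.** Let $\tau$ be the largest modulus among the lowest $d$ coefficients of $PQ$, so that $p_0=\Theta(\tau^2)$. We show that $p_Z=O(\tau^{2/d})$, and may assume $\tau\le1$.

Write $\|\cdot\|_s$ for the maximum modulus on $|x|=s$. Polynomials of degree less than $d$ satisfy
$$\|P\|_s\|Q\|_s\le C_d\|PQ\|_s.$$
For $s=1$ this follows by compactness, since a product of nonzero polynomials is nonzero. Rescaling $x$ gives it for every $s>0$. Thus for $0<s\le1$,
$$\|P(x)Q(\omega x)\|_s\le C_d\|PQ\|_s=O(\tau+s^d).$$
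By Cauchy's estimate, the lowest $d$ coefficients of $P(x)Q(\omega x)$ are $O((\tau+s^d)/s^{d-1})$. Take $s=\tau^{1/d}$, or let $s\to0$ if $\tau=0$. By (5), $p_Z=O(p_0^{1/d})$. Remark 11 now gives Definition 9(i) with $k=d$.

**Truncated coherent states attain it.** For $s\in[-1,1]$, take
$$|\psi_s\rangle\propto\sum_{m<d}\frac{s^m}{\sqrt{m!}}|m\rangle,\qquad|\phi_s\rangle\propto|1\rangle-s\sqrt r\,|0\rangle.$$
Up to factors of size $\Theta(1)$, we have $P=(x^d-s^d)/(x-s)$ and $Q=x-s$. Their product is $x^d-s^d$, so $p_0=O(s^{2d})$. The coefficient of $x^{d-1}$ in $P(x)Q(\omega^tx)$ is $(\omega^t-1)s$, so $p_{Z^t}=\Omega(s^2)$ for $0<t<d$.

The *vacuum probe* prepares $|0\rangle$ and clicks on $I-|0\rangle\langle0|$. It never clicks under the identity. Under $X^uZ^t$ with $0<u<d$, it clicks with probability at least $r_{\rm meas}$.

Let $T_\nu$ choose uniformly among the vacuum probe and the two probes with $s=\pm\sqrt\nu$. Its click probabilities are even rational functions of $s$ without real poles, so they are Lipschitz in $\nu\in[0,1]$. Thus (1) holds, and the identity letter is smooth of order $d$. Theorem 3 gives part 1. With Remark 12, it also gives the one-sided case of part 2.

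**Damping on both sides.** Suppose that both retention parameters are below $1$, and take $\sigma_b=X^{d-1}$. Every prepared state has $|0\rangle$ in its support: if $m$ is the highest occupied level of a pure input, the $m$th Kraus operator sends that input to a nonzero multiple of $|0\rangle$.

After $\sigma_b$, the support contains $|d-1\rangle$, whose image under the second damping is positive definite. By compactness, there is a $c>0$ with $W_b(\rho)\succeq cI$ for all $\rho\in\mathcal S$. Then $p_a\le\operatorname{tr}E\le p_b/c$ for every probe, so $b$ has order $2$. This finishes part 2.

**With references.** The space $\mathcal K_0=\operatorname{span}\{K_j\}$ consists of upper triangular matrices, and its only diagonal matrices are the multiples of $K_0$. For $0<t<d$, it therefore does not contain $Z^tK_0$. For $0<u<d$, the Kraus operator of the letter $X^uZ^t$ with no decay on either side is not upper triangular.

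Hence $\mathcal K_a\not\subseteq\mathcal K_0$ for every $a\ne0$. With one-sided noise, $\mathcal K_a$ equals $\sigma_a\mathcal K_0$ for all $a$ or $\mathcal K_0\sigma_a$ for all $a$, so there are no containments between distinct letters. Theorem 4 gives part 3. ∎

### 6.2 Qubit modules: proof of Theorem 2(1)

The case $g=1$ is part of Theorem 1. For larger $g$, the following two kinds of probes never click under the identity.

- The vacuum probe detects any error with an $X$ or $Y$ factor.
- On two qubits, prepare $|01\rangle+|10\rangle$ and click on $|01\rangle-|10\rangle$, both normalized. This detects any $Z$-type error that differs on those qubits.

We include all these probes in our tests. Only the error $Z^{\otimes g}$ remains.

**Case $g=3$.** Prepare $|110\rangle+|001\rangle$ and click on $|110\rangle-\sqrt r\,|001\rangle$, both normalized. Any decay leaves a vector in the span of $|100\rangle,|010\rangle,|000\rangle$, which does not click. Without decay, the vector is $r|110\rangle+\sqrt r\,|001\rangle$, which does not click either. Applying $Z^{\otimes3}$ flips its relative sign and makes the click probability positive. So the identity has order $\infty$.

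**Case $g=2$.** Apply the correspondence of Section 6.1 to each qubit. Pure probes now correspond to polynomials
$$P=P_0+P_1x+P_2y+P_3xy,\qquad Q=Q_0+Q_1x+Q_2y+Q_3xy$$
of norm $\Theta(1)$. Put $A=P_0Q_3+P_3Q_0$ and $B=P_1Q_2+P_2Q_1$. Up to fixed nonzero factors, the four Kraus amplitudes are
$$P_0Q_0,\qquad P_1Q_0\pm P_0Q_1,\qquad P_2Q_0\pm P_0Q_2,\qquad A\pm B.$$
The plus signs belong to the identity and the minus signs to $Z\otimes Z$.

Suppose that the four identity amplitudes have modulus at most $\tau\le1$. By symmetry, assume $|Q_0|\le|P_0|$. Then $|Q_0|\le\sqrt\tau$, so the first three amplitudes for $Z\otimes Z$ are $O(\sqrt\tau)$. For the fourth there are two possibilities.

- If $|P_0|\le\tau^{1/3}$, then $A=O(\tau^{1/3})$.
- Otherwise $|Q_0|\le\tau^{2/3}$. The second and third identity amplitudes then force $Q_1,Q_2=O(\tau^{1/3})$, so $B=O(\tau^{1/3})$.

Since $|A+B|\le\tau$, both possibilities give $A-B=O(\tau^{1/3})$. Thus $p_{Z\otimes Z}=O(p_0^{1/3})$, and Remark 11 applies.

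For the matching tests, take
$$P=s+x+y,\qquad Q=\tfrac12s^2-\tfrac12s(x+y)+xy.$$
The identity amplitudes are $s^3/2,0,0,0$, whereas $A-B=2s$. Mixing over $s=\pm\sqrt\nu$ as before gives (1) with $k=3$. So the identity is smooth of order $3$.

Theorem 3 and Remark 12 complete both cases. ∎

### 6.3 State-dependent retention: proof of Theorem 2(2)

With $y=|\langle1|\psi\rangle|^2$, the prepared state is
$$\rho_\psi=(1-\delta y^k)|\psi\rangle\langle\psi|+\delta y^kI/2.$$
These states form a compact set that spans the Hermitian matrices, so the model is identifiable.

Every probe satisfies $p_0\ge\frac12\langle\psi|E|\psi\rangle$ and $p_0\ge\frac12\delta y^k\operatorname{tr}E$. Since $\|Z\psi-\psi\|^2=4y$ and $\|E\|\le1$,
$$p_Z\le2\langle\psi|E|\psi\rangle+8y\|E\|+p_0\le5p_0+8(y^k\|E\|)^{1/k}=O(p_0^{1/k}).$$

Conversely, take $|\psi\rangle=\sqrt{1-\nu}\,|0\rangle+\sqrt\nu\,|1\rangle$ and $E=I-|\psi\rangle\langle\psi|$. Then
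$$p_a(\nu)=\tfrac12\delta\nu^k+(1-\delta\nu^k)e_a,\qquad(e_I,e_X,e_Y,e_Z)=\big(0,\ (1-2\nu)^2,\ 1,\ 4\nu(1-\nu)\big).$$
This satisfies (1) on $[0,1/4]$. By Remark 12, every letter is smooth of order $k$, and Theorem 3 applies. ∎

### 6.4 Single qubits with channel noise

Our last result explains why Theorem 2 needs modules or state dependence.

**Proposition 18.** *If $d=2$ and the model is given by channels, every letter has order $2$ or $\infty$.*

*Proof.* If $b$ has finite order, choose $a\ne b$ with $h_{b,a}(0)=0$. For a pure probe, put $R=|\phi\rangle\langle\psi|$. In the Frobenius norm,
$$p_b=\Theta(\operatorname{dist}(R,\mathcal K_b^\perp)^2),\qquad p_a=\Theta(\operatorname{dist}(R,\mathcal K_a^\perp)^2).$$
Let $\mathcal V$ be the span of the singular matrices in $\mathcal K_b^\perp$. Nonzero singular $2\times2$ matrices have rank one, so $h_{b,a}(0)=0$ implies $\mathcal V\subseteq\mathcal K_a^\perp$.

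The determinant is a complex quadratic form on $\mathcal K_b^\perp$. Unless this form has rank one, its zeros span that space, and then $p_a=O(p_b)$.

In the remaining case the form is $\lambda^2$ for a nonzero linear functional $\lambda$, and $\mathcal V=\ker\lambda$. Let $R_0$ be the projection of $R$ onto $\mathcal K_b^\perp$, and put $\tau=\|R-R_0\|$. Since $\det R=0$,
$$|\lambda(R_0)|^2=|\det R_0-\det R|=O(\tau).$$
Thus $\operatorname{dist}(R,\mathcal V)=O(\sqrt\tau)$, and so $p_a=O(\tau)=O(\sqrt{p_b})$. In both cases, Remark 11 shows that $b$ has order $2$. ∎

## References

- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- [BE97] P. Borwein, T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46, 1997.
- [BEK99] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 1999.
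- [CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
- [COZHJ24] S. Chen, C. Oh, S. Zhou, H.-Y. Huang, L. Jiang. Tight bounds on Pauli channel learning without entanglement. arXiv:2309.13461.
- [CZSJ22] S. Chen, S. Zhou, A. Seif, L. Jiang. Quantum advantages for Pauli channel estimation. *Phys. Rev. A* 105, 032435, 2022.
- [DKG12] R. Demkowicz-Dobrzański, J. Kołodyński, M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nature Communications* 3, 2012.
- [DOS17] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.
- [DRWY12] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. *ITCS*, 2012.
- [FO21] S. Flammia, R. O'Donnell. Pauli error estimation via Population Recovery. *Quantum* 5, 549, 2021.
- [FW20] S. Flammia, J. Wallman. Efficient estimation of Pauli channels. *ACM Trans. Quantum Computing* 1, 2020.
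- [OS25] R. O'Donnell, S. Sharma. SPAM tolerance for Pauli error estimation. arXiv:2510.00230.
- [PSW17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- [WY06] G. Wang, M. Ying. Unambiguous discrimination among quantum operations. *Phys. Rev. A* 73, 2006.
- [ZJ21] S. Zhou, L. Jiang. Asymptotic theory of quantum channel estimation. *PRX Quantum* 2, 2021.
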